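# Control Structures Necessary and Sufficient for Learning: In the Limit and in One Shot

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj asked whether full learning power of a hypothesis space is equivalent to the presence in it of some set of extensional control structures. They posed the question for learning in the limit and for one-shot learning. We answer both questions, and the answers differ. For learning in the limit, an infinite set of control structures characterizes full power, and no finite set does. We also determine *all* the control structures that full power requires. They are those which split, in the limit, into finitely many cases, each of which either returns an argument or stays inside a learnable class. For one-shot learning, *no* set of control structures characterizes full power. There is a hypothesis space that has every control structure required for one-shot learning and yet fails on a one-shot learnable class of finite languages.

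Keywords: Inductive Inference, R.E. Languages, Optimal Numberings, Control Structures, Priority Arguments.

## 1 Introduction

A programming system may have a program for every r.e. language and still be a poor hypothesis space, because a learner may be unable to find the programs it needs. Following [JS10], call a system *optimal* for a learning criterion if every class learnable under that criterion is learnable in that system.

Case, Jain and Suraj [CJS02] proposed to explain optimality by the control structures a system implements. They characterized the learnability of particular classes in this way, and they showed that the projection structure **proj** is neither necessary nor sufficient for optimality. Their original goals, left open in [CJS02, Section 5], were these.

1. Find a set of control structures whose computable implementability is equivalent to optimality for one-shot learning (**TxtFin**).
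2. Find a set whose limiting-computable implementability is equivalent to optimality for learning in the limit (**TxtEx**).

They also asked which control structures are, like **proj**, irrelevant to learning power.

The closest later work is by Jain and Stephan [JS10], who separated the optimality notions for several criteria and characterized *effective* optimality, where learners must be converted algorithmically. For **TxtFin** this is acceptability, and for **TxtEx** it is limiting-acceptability (see also [CJS02, Theorem 55]). Optimality itself is strictly weaker in both cases, so these results leave the two problems open. Outside learning theory, Royer [Roy87] and Case and Moelius [CM09] proved that no collection of recursive denotational control structures characterizes the constructive or, respectively, the nonconstructive recursion theorem.

Section 2 contains the definitions. In Section 3 we give a set of control structures solving Problem 2. This step is a short adaptation of Fulk's work on prudence [Ful90].

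In Section 4 we prove our first main theorem, Theorem 11. It classifies the control structures, with arbitrary program and data arguments, that are necessary for **TxtEx**-optimality. We deduce that no finite set solves Problem 2. We also characterize the sufficient finite sets, and with them the irrelevant control structures.

In Section 5 we prove our second main theorem, Theorem 22, which shows that Problem 1 has no solution. Section 6 lists some remaining problems.

## 2 Notations and Definitions

$N$ is the set of natural numbers, $[0,b]=\{0,\ldots,b\}$, and $D_y$ is the finite set with canonical index $y$. Tuples, finite sequences and terms are identified with their code numbers. $W$ is the standard numbering of the r.e. sets, and $W_{a,t}$ is the part of $W_a$ enumerated in $t$ steps.

$K$ is the halting problem, and $\varphi^K_e$ is the $e$-th partial $K$-computable function. A total function is limiting-computable iff it is $K$-computable [Soa87]. Given $a$, the oracle $K$ decides whether $W_a$ contains a given number, has more than a given number of elements, or equals a given finite set.

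### 2.1 Families and Recognizing Systems

**Definition 1** A *family* is a uniformly r.e. sequence $X=(X_p)_{p\in N}$ of sets. A *computable recognizing system* (c.r.s.) is a family in which every r.e. set occurs.

We write $X\le Y$ if some computable $f$ satisfies $Y_{f(p)}=X_p$ for all $p$. We write $X\le_{\lim}Y$ if some limiting-computable $f$ does. A c.r.s. $V$ is *limiting-acceptable* if $W\le_{\lim}V$.

Every family $X$ satisfies $X\le W$. The family $X\oplus Y$ has $X_p$ at position $2p$ and $Y_p$ at position $2p+1$. A sequence $B^0,B^1,\ldots$ of families is *r.e.* if $\{\langle i,y,x\rangle\mid x\in B^i_y\}$ is r.e.

### 2.2 Learning Theory Definitions

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ appears. The set of numbers in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$. A *learning machine* algorithmically maps finite sequences to $N\cup\{?\}$.

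**Definition 2** [Gol67,CJS02] Let $X$ be a family.

(a) $M$ $\mathbf{TxtEx}_X$*-identifies* $L$ if, on each text for $L$, its outputs converge to some $p$ with $X_p=L$.

(b) $M$ $\mathbf{TxtFin}_X$*-identifies* $L$ if, on each text for $L$, it outputs ? finitely often and from then on a fixed $p$ with $X_p=L$.

(c) For either criterion $\mathbf I$, $\mathbf I_X$ consists of the classes all of whose members are $\mathbf I_X$-identified by a single machine. We omit the subscript $W$.

(d) A c.r.s. $V$ is $\mathbf I$*-optimal* if $\mathbf I_V=\mathbf I$.

The inclusion $\mathbf I_X\subseteq\mathbf I$ always holds. We fix a computable list $M_0,M_1,\ldots$ of total machines such that, for both criteria and every c.r.s. $V$, each class in $\mathbf I_V$ is identified by some $M_i$ [CJS02, Lemma 10].

A sequence $\sigma$ is *stabilizing* for $M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$, $M(\sigma)\ne{?}$, and $M(\sigma\tau)=M(\sigma)$ whenever $\mathrm{content}(\tau)\subseteq L$. If $M$ **TxtEx**-identifies $L$, then such a $\sigma$ exists [BB75]. Extending any such $\sigma$ to texts shows that $W_{M(\sigma)}=L$, and that $M$ identifies no $L'$ with $\mathrm{content}(\sigma)\subseteq L'\subsetneq L$.

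The next two observations are used throughout [CJS02].

**Lemma 3** Suppose $\mathcal L\in\mathbf{TxtEx}_X$.

(a) Some partial $K$-computable function maps each $a$ with $W_a\in\mathcal L$ to an $X$-program for $W_a$.

(b) If $X\le_{\lim}Y$, then $\mathcal L\in\mathbf{TxtEx}_Y$.

PROOF. For (a), take the limit of the learner on a text for $W_a$ computed from $a$. For (b), apply the $n$-th approximation of the translation to the learner's $n$-th conjecture. ∎

### 2.3 Control Structures

As in [CJS02], "control structure" means extensional control structure. We code all data arguments into one, adding a dummy argument if there is none.

**Definition 4** [Ric81,Roy87,CJS02] A *control structure* with $m\ge0$ program arguments is an operation
$$\mathbf s(L_1,\ldots,L_m,x)=\{y\mid\langle x,y\rangle\in\Theta(L_1\oplus\cdots\oplus L_m)\},$$
where $\Theta$ is an enumeration operator. An *instance* of $\mathbf s$ in $V$ is a total function $f$ such that
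$$V_{f(p_1,\ldots,p_m,x)}=\mathbf s(V_{p_1},\ldots,V_{p_m},x)$$
for all arguments. We write $V\models\mathbf s$ if there is a computable instance, and $V\models\text{lim-}\mathbf s$ if there is a limiting-computable one.

For $m=0$, a control structure is just a family, and an instance is a translation of that family into $V$.

An *input* for $\mathbf s$ is a tuple $u=(a_1,\ldots,a_m,x)$. We put $\mathbf s[u]=\mathbf s(W_{a_1},\ldots,W_{a_m},x)$. A $W$-index of $\mathbf s[u]$ is computable from $u$.

**Definition 5** A control structure $\mathbf s$ is *necessary* if $V\models\text{lim-}\mathbf s$ for every **TxtEx**-optimal $V$. A set $\mathbf S$ of control structures is *sufficient* if every c.r.s. with limiting-computable instances of all members of $\mathbf S$ is **TxtEx**-optimal.

## 3 A Control Structure Characterization of Learning in the Limit

We attach one control structure to each learning machine. The idea of testing a conjecture against the language it describes is Fulk's [Ful90].

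Let $G$ be the set of pairs $(i,\sigma)$ such that $M_i(\sigma)\neq{?}$ and $\sigma$ is the least stabilizing sequence for $M_i$ on $W_{M_i(\sigma)}$. Being stabilizing on $W_a$ is the conjunction of a $\Sigma_1$ and a $\Pi_1$ condition, so $G$ is $K$-computable. Fix a computable approximation $(G_t)_{t\in N}$ converging to $G$.

**Definition 6** Let $\mathcal L_i=\{W_{M_i(\sigma)}\mid(i,\sigma)\in G\}$, and let
$$\mathbf{lock}^i_{\langle\sigma,t\rangle}=\begin{cases}W_{M_i(\sigma)}&\text{if }(i,\sigma)\in G_{t'}\text{ for all }t'\ge t;\\ N&\text{otherwise.}\end{cases}$$

The second case is an r.e. condition, so the $\mathbf{lock}^i$ form an r.e. sequence of families. In the first case the value belongs to $\mathcal L_i$.

**Lemma 7** $\mathcal L_i$ contains every language that $M_i$ **TxtEx**-identifies, and $\mathcal L_i\in\mathbf{TxtEx}_{\mathbf{lock}^i}$.

PROOF. The first assertion follows from the facts on stabilizing sequences in Section 2.2.

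For the second, suppose $n$ items with content $D$ have been read. Call $\sigma$ *plausible* if $\mathrm{content}(\sigma)\subseteq D$ and $M_i(\sigma\tau)=M_i(\sigma)\ne{?}$ for all $\tau$ of length at most $n$ with content in $D$. Take the least plausible $\sigma\le n$, if there is one. Conjecture $\langle\sigma,t\rangle$, where $t\le n+1$ is least such that $(i,\sigma)\in G_{t'}$ whenever $t\le t'\le n$.

On a text for $L\in\mathcal L_i$, a stabilizing sequence is plausible for almost all $n$, and any other sequence is plausible only finitely often. Hence $\sigma$ converges to the least stabilizing sequence. Then $t$ converges too, and the final conjecture is correct. ∎

**Theorem 8** A c.r.s. $V$ is **TxtEx**-optimal $\Leftrightarrow(\forall i)[V\models\text{lim-}\mathbf{lock}^i]$.

PROOF. ($\Leftarrow$): Use Lemmas 7 and 3(b).

($\Rightarrow$): By Lemma 7 and optimality, $\mathcal L_i\in\mathbf{TxtEx}_V$. With oracle $K$, decide which case of Definition 6 applies. In the first case use Lemma 3(a). In the second, return a fixed $V$-program for $N$. ∎

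We shall also need a variant of the familiar argument that finitely many learners cannot cover all languages. Let $R_h=\{\langle x,y\rangle\mid x\le h\}$ and $\mathcal H_h=\{R_h\cup D_y\mid y\in N\}$. Each $\mathcal H_h$ is in **TxtEx**, since a learner need only collect the data outside $R_h$.

**Lemma 9** If $\mathcal K_1,\ldots,\mathcal K_k\in\mathbf{TxtEx}$, then some $\mathcal H_h$ has infinitely many members outside $\mathcal K_1\cup\cdots\cup\mathcal K_k$.

PROOF. Suppose not, and fix a learner for each $\mathcal K_j$. For $h=k,k-1,\ldots,0$, choose a language $L_h\in\mathcal H_h$, one of these learners that identifies it, and a stabilizing sequence $\sigma_h$ for that learner on $L_h$. For $h<k$, require
$$\mathrm{content}(\sigma_{h+1})\cup\cdots\cup\mathrm{content}(\sigma_k)\subseteq L_h\subsetneq L_{h+1}.$$
Infinitely many members of $\mathcal H_h$ satisfy this requirement, so the choice is possible. The learner chosen for $L_h$ identifies no $L_{h'}$ with $h'<h$. Thus $k+1$ different learners were chosen, a contradiction. ∎

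## 4 The Control Structures Needed for Learning in the Limit

There are two evident ways to implement a control structure in an optimal system. One can return a program received as an argument, or one can run a learner on the desired output. We show that finite combinations of these account for all necessary control structures.

**Definition 10** A control structure $\mathbf s$ with $m$ program arguments is *piecewise learnable* if there are classes $\mathcal K_1,\ldots,\mathcal K_k\in\mathbf{TxtEx}$ and a limiting-computable function $c$ with values in $\{1,\ldots,m+k\}$ such that, for every input $u=(a_1,\ldots,a_m,x)$:

(a) if $c(u)=j\le m$, then $\mathbf s[u]=W_{a_j}$;

(b) if $c(u)=m+j$ with $j\geq 1$, then $\mathbf s[u]\in\mathcal K_j$.

Our first main theorem is the following.

**Theorem 11** A control structure is necessary $\Leftrightarrow$ it is piecewise learnable.

We derive it from a theorem that does not mention learning.

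**Definition 12** $\mathbf s$ is *defined by cases* from the families $B^0,\ldots,B^k$ if some $K$-computable function assigns to each input $u=(a_1,\ldots,a_m,x)$ a true statement of one of these forms:

- "$\mathbf s[u]=W_{a_j}$", with $j$ specified;
- "$\mathbf s[u]$ is finite";
- "$\mathbf s[u]=B^i_y$", with $i\le k$ and $y$ specified.

**Theorem 13** Let $B^0,B^1,\ldots$ be an r.e. sequence of families such that each r.e. set occurs in some $B^i$. For every control structure $\mathbf s$, the following are equivalent.

(a) For some $k$, $\mathbf s$ is defined by cases from $B^0,\ldots,B^k$.

(b) $V\models\text{lim-}\mathbf s$ for every c.r.s. $V$ such that $(\forall i)[B^i\le_{\lim}V]$.

To refute (b), we would like to spoil a proposed instance by stopping the enumeration of a program it returns. There are two obstacles. The set $\mathbf s[u]$ may imitate that program and stop when it does. Also, the program may be one that we need intact as an argument in another test. We therefore build *two* systems and force their answers apart, since $\mathbf s[u]$ cannot imitate both. This needs exact control over stopping times, which the next lemma provides.

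A *search procedure* is a deterministic algorithm with a counter, called the *clock* and initially $0$, and with three additional instructions.

- *Tick:* increase the clock by one.
- *Search:* for a given decidable property, look for the least $t$ that has the property and is at least the clock reading. If it exists, set the clock to $t$ and report success. Otherwise report failure and leave the clock unchanged.
- *Cut $q$:* mark the number $q$.

Nothing else changes the clock. A search procedure can be simulated with oracle $K$, and it can answer queries to $K$ by searching.

**Lemma 14** Let $T$ be a family, with a computable enumeration by finite sets $T_{q,0}\subseteq T_{q,1}\subseteq\cdots$. Suppose a search procedure ticks infinitely often and cuts each $q$ at most once. Put $X_q=T_{q,r}$ if $q$ is cut at clock reading $r$, and $X_q=T_q$ if $q$ is never cut. Then $X$ is a family.

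PROOF. We have $y\in X_q$ iff, for some $t$, $y\in T_{q,t}$ and $q$ is not cut at a reading below $t$. It suffices to show that this last condition is r.e. in $(q,t)$.

Let the *$d$-run* be the computable simulation in which searches examine only numbers up to $d$. We claim that the condition holds iff, for some $d\ge t$, the $d$-run reaches a reading of at least $t$ without having cut $q$.

If the condition holds, the true run does this after finitely many instructions, and the $d$-run reproduces those instructions for large $d$. Conversely, let $d\ge t$. The two runs can first differ only at a search that moves the true clock above $d$. So every cut made by the true run at a reading below $t$ is made by the $d$-run at the same reading. ∎

PROOF OF THEOREM 13. ((a) $\Rightarrow$ (b)): Given $V$-programs $p_1,\ldots,p_m$ and a datum $x$, translate the programs into $W$ to get an input $u$. Use $K$ to find the statement assigned to $u$. For the first form, return $p_j$. For the second, use $K$ to find the finite set $\mathbf s[u]$ and then a $V$-program for it. For the third, use one of finitely many fixed translations of $B^0,\ldots,B^k$ into $V$.

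((b) $\Rightarrow$ (a)): Suppose (a) fails. We build c.r.s.'s $V^0$ and $V^1$ such that every $B^i$ translates into both, and at least one has no limiting-computable instance of $\mathbf s$.

The two systems have the same programs, called *slots*. Each slot $q$ has a *target* $T_q$.

- For all $i,y,z$ there is a *block slot* $(i,y,z)$, with target $B^i_y$.
- For each $a$ there are infinitely many *test slots*, with target $W_a$.

Enumerate the targets so that $\mathrm{card}(T_{q,t})\le t$. We describe a search procedure that cuts slots in each system separately. Lemma 14, applied to pairs (system, slot), then yields the families $V^0$ and $V^1$.

The procedure runs modules $0,1,2,\ldots$, which may *claim* test slots. A slot is *protected from $e$* if it is a block slot $(i,y,z)$ with $i\le e$, or if it has been claimed by a module $e'<e$. Restarting a module sends it back to its beginning and discards its predictions. Claims and cuts are never undone.

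Let $u_0,u_1,\ldots$ be a computable list of all inputs. Module $e=\langle e_0,e_1\rangle$ performs rounds $n=0,1,\ldots$ until it halts.

**Begin round $n$ of module $e$.** Write $u=u_n=(a_1,\ldots,a_m,x)$.

1. Claim test slots $p_1,\ldots,p_m$ with targets $W_{a_1},\ldots,W_{a_m}$, choosing slots that are unclaimed and are uncut in both systems.
2. For $b=0,1$, compute $q^b=\varphi^K_{e_b}(p_1,\ldots,p_m,x)$.
3. Let $r$ be the clock reading. Use the first case that applies.
   - (i) Some $q^b$ equals some $p_j$. Predict $\mathbf s[u]=W_{a_j}$.
   - (ii) Some $q^b$ has been cut in system $b$. Predict $\mathrm{card}(\mathbf s[u])\le r$.
   - (iii) Some $q^b$ is protected from $e$. Predict $\mathbf s[u]=T_{q^b}$.
   - (iv) Otherwise, search for the least $t\ge r$ such that $\mathrm{card}(T_{q^b,t+1})>r$ for some $b$. If the search fails, predict $\mathrm{card}(\mathbf s[u])\le r$. If it succeeds, take the least such $b$, cut $q^{1-b}$ in system $1-b$, restart all modules $e'>e$, and halt.
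4. Use $K$ to check the predictions of rounds $0,\ldots,n$. Check equations on $[0,n]$, and check cardinality bounds outright. Halt if a check fails.

**End round $n$.**

At stage $\langle e,l\rangle$ the procedure ticks and then lets module $e$, unless it has halted, make one move. A move is one of steps 1, 3 and 4, or a single computation step within step 2. Every stage is therefore finite, and Lemma 14 applies.

The verification follows the pattern of Sacks' agreement method [Soa87].

**Claim 15** Each module is restarted finitely often, and its last run completes only finitely many rounds. Hence it claims and cuts only finitely many slots.

PROOF. Assume the claim for all modules below $e$. They make finitely many cuts, so module $e$ has a last run. Suppose this run completes every round. By step 4, all its predictions are true, and they can be computed with oracle $K$.

Each prediction names an argument, asserts finiteness, names some $B^i_y$ with $i\le e$, or names the target of a test slot claimed by a module below $e$. There are finitely many slots of the last kind, and a finite table converts their targets to the form $B^i_y$. This gives (a), a contradiction. □

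**Claim 16** $B^i\le V^b$ for all $i$ and $b$. In particular, both families are c.r.s.'s.

PROOF. A block slot $(i,y,z)$ can be cut only by a module below $i$. By Claim 15, for each $i$ there is a $z$ such that no slot $(i,y,z)$ is ever cut. The map $y\mapsto(i,y,z)$ is the required translation. □

**Claim 17** $V^0$ and $V^1$ do not both have limiting-computable instances of $\mathbf s$.

PROOF. Suppose $\varphi^K_{e_0}$ and $\varphi^K_{e_1}$ are such instances. Consider the last run of module $e=\langle e_0,e_1\rangle$. Step 2 always ends, so by Claim 15 the run halts.

Once this run has begun, no module below $e$ makes a cut. Consequently no slot protected from $e$ is newly cut, and a slot claimed in this run can be cut only by module $e$ itself.

*Case 1: The run halts in step 4.* Then it made no cut. In each of its rounds, $V^b_{p_j}=W_{a_j}$ for all $b$ and $j$, and hence
$$V^0_{q^0}=\mathbf s[u]=V^1_{q^1}.\tag{$*$}$$
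A prediction made in (i) is therefore true. In (ii), the slot was cut at a reading of at most $r$, so it has at most $r$ elements. In (iii), the slot is uncut in its system and remains so. In (iv), failure of the search means that both targets have at most $r$ elements. So all predictions are true, and no check can have failed.

*Case 2: The run halts in step 3(iv).* The slot it cuts is not among the current $p_1,\ldots,p_m$, because (i) did not apply. Thus $(*)$ holds for the last round.

The cut is made at reading $t$, so $V^{1-b}_{q^{1-b}}=T_{q^{1-b},t}$. This set has at most $r$ elements: for $t=r$ by our choice of enumeration, and for $t>r$ by the minimality of $t$.

The slot $q^b$ is still uncut in system $b$, and any later cut follows a tick. Hence $V^b_{q^b}\supseteq T_{q^b,t+1}$, which has more than $r$ elements. This contradicts $(*)$. □

Claims 16 and 17 refute (b). ∎ (Theorem 13)

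PROOF OF THEOREM 11. ($\Leftarrow$): Let $V$ be **TxtEx**-optimal. Given $V$-programs $p_1,\ldots,p_m$ and a datum $x$, translate them to an input $u$ and compute $c(u)$ with oracle $K$. In case (a) of Definition 10, return $p_j$. In case (b), apply Lemma 3(a) to $\mathcal K_j\in\mathbf{TxtEx}_V$.

($\Rightarrow$): Every singleton class is learnable, so every r.e. set occurs in some $\mathbf{lock}^i$. By Theorems 8 and 13, a necessary $\mathbf s$ is defined by cases from $\mathbf{lock}^0,\ldots,\mathbf{lock}^k$ for some $k$. The oracle $K$ decides the case distinction of Definition 6. So $\mathbf s$ is piecewise learnable, using $\mathcal L_0,\ldots,\mathcal L_k$, the class $\{N\}$, and the class of finite sets. ∎ (Theorem 11)

Section 3 of [CJS02] examines, for structures given by uniformly decidable classes, whether they are available in every hypothesis space. Taking $B^i_y=W_i$ in Theorem 13 settles this for all control structures.

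**Corollary 18** Every c.r.s. has a limiting-computable instance of $\mathbf s$ $\Leftrightarrow$ $\mathbf s$ is defined by cases from finitely many constant families.

For example, the guard that returns $L_2$ if $x\in L_1$, and $\emptyset$ otherwise, is available in every c.r.s. The upward closure $L\mapsto\{y\mid(\exists x\in L)[x\le y]\}$ is necessary, since its values form a learnable class. It is not available in every c.r.s., since it maps singletons to infinitely many different infinite sets.

**Corollary 19** None of **union**, **intersect** and **proj** is necessary, where $\mathbf{proj}(L)=\{x\mid(\exists y)[\langle x,y\rangle\in L]\}$.

PROOF. Each $L\in\bigcup_h\mathcal H_h$ is infinite and coinfinite. So it is a union of two proper r.e. subsets and an intersection of two proper r.e. supersets. It is also the projection of an r.e. set other than itself. If one of the three structures were piecewise learnable, finitely many learnable classes would cover $\bigcup_h\mathcal H_h$, contrary to Lemma 9. ∎

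The case of **proj** is due to [CJS02]. We next show that Theorem 8 cannot be made finite.

**Theorem 20** There is no finite set $\mathbf S$ such that, for every c.r.s. $V$, $V$ is **TxtEx**-optimal $\Leftrightarrow(\forall\mathbf s\in\mathbf S)[V\models\text{lim-}\mathbf s]$.

PROOF. The members of such an $\mathbf S$ would be necessary. By Theorems 8 and 13, they would all be defined by cases from $\mathbf{lock}^0,\ldots,\mathbf{lock}^k$ for one $k$.

By Lemma 9, some $\mathcal H_h$ has infinitely many members outside $\mathcal L_0\cup\cdots\cup\mathcal L_k$. The family $A_y=R_h\cup D_y$ is necessary by Theorem 11.

Let $B^i=\mathbf{lock}^i$ for $i\le k$, and let $B^{k+1+a}$ be the constant family with value $W_a$. The members of $\mathcal H_h$ are infinite and differ from $N$, so $A$ is not defined by cases from finitely many $B^i$. Theorem 13 gives a c.r.s. $V$ with $B^i\le_{\lim}V$ for all $i$ and $A\not\le_{\lim}V$. This $V$ has limiting-computable instances of all members of $\mathbf S$, but it is not optimal. ∎

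We turn to sufficiency. For a finite set $\mathbf S$, consider the terms built from the constants $W_0,\ldots,W_k$ and $D_0,D_1,\ldots$ by the operations in $\mathbf S$, with numerals as data. Let $\mathrm{Term}(\mathbf S,k)$ be the family that assigns to each term its value.

**Theorem 21** A finite set $\mathbf S$ is sufficient $\Leftrightarrow\mathbf{TxtEx}=\bigcup_k\mathbf{TxtEx}_{\mathrm{Term}(\mathbf S,k)}$. Furthermore, if $\mathbf S$ is not sufficient, then some non-optimal c.r.s. has *computable* instances of all its members.

PROOF. Suppose $V$ has limiting-computable instances of the members of $\mathbf S$. Recursion on terms, with oracle $K$, gives $\mathrm{Term}(\mathbf S,k)\le_{\lim}V$ for every $k$. Lemma 3(b) then proves ($\Leftarrow$).

Now suppose the equation fails. By Lemmas 7 and 3(b), some $A=\mathbf{lock}^i$ satisfies $A\not\le_{\lim}\mathrm{Term}(\mathbf S,k)$ for every $k$.

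Use slots $(a,z)$ with targets $W_a$, and schedule modules as in the proof of Theorem 13. The programs of $V$ are the terms built from slots by the operations in $\mathbf S$. They are evaluated with the slot values given by Lemma 14. Forming terms provides computable instances of all members of $\mathbf S$.

In round $n$, module $e$ does the following.

1. Compute the term $q=\varphi^K_e(n)$.
2. Cut every uncut slot $(a,z)$ of $q$ with $a>e$. If there was one, restart all modules above $e$.
3. Replace each cut slot of $q$ by its finite value, and each uncut slot $(a,z)$ by $W_a$. Predict that $A_n$ is the value of the resulting term $q'$ of $\mathrm{Term}(\mathbf S,e)$.
4. Check the predictions of rounds $0,\ldots,n$ on $[0,n]$, and halt if one fails.

By induction on $e$, module $e$ has a last run, and this run completes finitely many rounds. Otherwise its predictions would witness $A\le_{\lim}\mathrm{Term}(\mathbf S,e)$. Hence, for each $a$, only finitely many slots $(a,z)$ are cut, and $V$ is a c.r.s.

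Once the last run of module $e$ has begun, no slot $(a,z)$ with $a\le e$ is newly cut. So in each round of that run, $V_q$ is the value of $q'$. If $\varphi^K_e$ translated $A$ into $V$, the run would complete every round. Thus $A\not\le_{\lim}V$, and $V$ is not optimal by Theorem 8. ∎

Theorems 11 and 21 together identify the control structures that are, like **proj**, neither necessary nor sufficient. They are the $\mathbf s$ that are not piecewise learnable and for which some learnable class is learnable in no $\mathrm{Term}(\{\mathbf s\},k)$.

## 5 One-Shot Learning Has No Control Structure Characterization

We come to our second main theorem.

**Theorem 22** There are limiting-acceptable c.r.s.'s $V$, $V^0$ and $V^1$ such that:

(a) $V^0$ and $V^1$ are **TxtFin**-optimal;

(b) for every control structure $\mathbf s$, if $V^0\models\mathbf s$ and $V^1\models\mathbf s$, then $V\models\mathbf s$;

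(c) some class of finite languages is in $\mathbf{TxtFin}-\mathbf{TxtFin}_V$.

It excludes a characterization even if computable and limiting-computable instances may be mixed.

**Corollary 23** There are no sets $\mathbf S,\mathbf S'$ of control structures such that, for every c.r.s. $X$,
$$\mathbf{TxtFin}_X=\mathbf{TxtFin}\ \Leftrightarrow\ (\forall\mathbf s\in\mathbf S)[X\models\mathbf s]\ \wedge\ (\forall\mathbf s\in\mathbf S')[X\models\text{lim-}\mathbf s].$$

PROOF. By (a) and (b), the system $V$ would satisfy the condition on $\mathbf S$. Since $V\le W\le_{\lim}V$, it has a limiting-computable instance of every control structure. So it would be optimal, contrary to (c). ∎

The proof of Theorem 22 exploits a difference between instances and learners. An instance must be correct on all arguments, while a learner's conjectures matter only on its class. We ruin conjectures that can be recognized as useless, which harms no learner. An instance common to $V^0$ and $V^1$ will yield an r.e. set of conjectures *none* of which is ever ruined. The system $V$ makes all such sets available, and we show that they do not suffice for learning.

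A *guess* is a tuple $g=(i,b,\sigma,z)$ with $M_i(\sigma)\ne{?}$. Its *type* is $(i,b)$ and its *height* is $\max(i,b)$. Put
$$C_g=\mathrm{content}(\sigma),\qquad H_g=C_g\cup W_{M_i(\sigma)}.$$
The guesses form an infinite decidable set, which we identify with $N$. A guess $g$ is

- *refuted* if some guess $g'$ of the same type satisfies $C_{g'}\subseteq H_g$ and $[0,b]\subseteq H_g\cup H_{g'}$;
- *picked* if, for some $j$, it is the first guess of height greater than $j$ enumerated into $W_j$;
- *bad* if it is refuted or picked.

The second rule is that of Post's simple set [Soa87]. The set of bad guesses is r.e. We record an immediate consequence of picking:
$$\text{If }W_j\text{ contains no bad guess, then all its members have height at most }j.\tag{$**$}$$

Define two families by
$$U_g=\begin{cases}N&\text{if }g\text{ is bad};\\H_g&\text{otherwise},\end{cases}\qquad\quad U'_{\langle a,b\rangle}=\bigcup\{W_{a,t}\mid t\in N,\ [0,b]\not\subseteq W_{a,t}\}.$$
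The set $N$ does not occur in $U'$, and $U'_{\langle a,b\rangle}=W_a$ whenever $[0,b]\not\subseteq W_a$.

**Lemma 24** For every c.r.s. $X$, both $X\oplus U$ and $X\oplus U'$ are **TxtFin**-optimal.

PROOF. Let $M_i$ **TxtFin**-identify $\mathcal L$. If $L\in\mathcal L$, $\mathrm{content}(\sigma)\subseteq L$ and $M_i(\sigma)\ne{?}$, then $W_{M_i(\sigma)}=L$, because $\sigma$ extends to a text for $L$.

The case $\mathcal L\subseteq\{N\}$ is trivial. Otherwise, choose $L_0\in\mathcal L$, a number $y\notin L_0$, and a sequence $\sigma_0$ with content in $L_0$ and $M_i(\sigma_0)\ne{?}$. No member of $\mathcal L$ includes $\mathrm{content}(\sigma_0)\cup\{y\}$. So we can fix $b$ such that no member of $\mathcal L$ includes $[0,b]$. Replacing the conjecture $a$ by $\langle a,b\rangle$ learns $\mathcal L$ in $U'$.

Only finitely many guesses of type $(i,b)$ are picked. Fix $z$ different from the last coordinate of each of them. On a text for $L\in\mathcal L$, wait for the first prefix $\sigma$ with $M_i(\sigma)\ne{?}$, and conjecture $g=(i,b,\sigma,z)$. Then $H_g=L$, and $g$ is not picked.

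Any $g'$ of the same type with $C_{g'}\subseteq L$ has $H_{g'}=L$. Since $[0,b]\not\subseteq L$, the guess $g$ is not refuted. Hence $U_g=L$. ∎

PROOF OF THEOREM 22. The system $V$ has two kinds of programs, each with a *rank* and an *intended value*.

- A program $(a,z)$ has rank $a$ and intended value $W_a$.
- A program $(j,g,z)$ has rank $j$. If $W_j$ contains a bad guess, its intended value is $N$. Otherwise, its intended value is $H_g$ if $g\in W_j$, and $\emptyset$ if $g\notin W_j$.

The intended values are uniformly r.e. The computable construction below *kills* some programs. We let $V_v=N$ if $v$ is killed, and otherwise let $V_v$ be the intended value of $v$. Thus $V$ is a family. Put $V^0=V\oplus U$ and $V^1=V\oplus U'$.

Let $\ell_e=(e+1)+(e+1)^3$. Computably choose pairwise disjoint intervals $Z_e$ such that $\min(Z_e)>e$ and $\mathrm{card}(Z_e)=\ell_e+2$. For $n\le\ell_e$, let $E_{e,n}$ be $Z_e$ without its $n$ largest elements. These sets decrease strictly with $n$, and each contains both an even and an odd number.

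For each $e$, independently, we perform rounds $n=0,1,\ldots$ against $M_e$. Round $n$ enumerates a set $Y_{e,n}$ and may receive a *color*. To *stop* is to end all work for $e$.

**Begin round $n$ for $e$.**

1. Enumerate $E_{e,n}$ into $Y_{e,n}$. Run $M_e$ on a computable text for $E_{e,n}$ until it first outputs a number $v$.
2. If $v$ has rank greater than $e$, kill $v$ and stop.
3. If $v=(a,z)$, give this round the color $a$. If an earlier round for $e$ had that color, stop. Otherwise wait until $E_{e,n}\subseteq W_a$, and go to round $n+1$.
4. If $v=(j,g,z)$, let $(i,b)$ be the type of $g$. Stop if $g$ has height greater than $j$, or if $C_g\not\subseteq E_{e,n}$. Otherwise give this round the color $(j,i,b)$.
   - (i) If an earlier round for $e$ had that color, enumerate the *odd* numbers of $[0,e]$ into $Y_{e,n}$, and stop.
   - (ii) Otherwise enumerate the *even* numbers of $[0,e]$ into $Y_{e,n}$. Wait until $g\in W_j$ and $Y_{e,n}\subseteq H_g$, and go to round $n+1$.

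**End round $n$.**

There are at most $\ell_e$ colors, and each round that leads to another round uses a new color. So there is a final round $n_e\le\ell_e$, which either stops or waits forever. Let $L_e=Y_{e,n_e}$ and $\mathcal C=\{L_e\mid e\in N\}$. Each $L_e$ is finite and nonempty.

**Claim 25** $V$, $V^0$ and $V^1$ are limiting-acceptable c.r.s.'s, and (a) holds.

PROOF. Each $e$ kills at most one program, and that program has rank greater than $e$. So only finitely many programs of each rank are killed. Given $a$, the oracle $K$ finds a program $(a,z)$ that is never killed. Hence $W\le_{\lim}V$, and the same holds for $V^0$ and $V^1$. Lemma 24 gives (a). □

**Claim 26** Clause (b) holds.

PROOF. Let $f^0$ and $f^1$ be computable instances of $\mathbf s$ in $V^0$ and $V^1$. Given $V$-programs $p_1,\ldots,p_m$ and a datum $x$, evaluate both instances at $(2p_1,\ldots,2p_m,x)$. Both results are programs for $L=\mathbf s(V_{p_1},\ldots,V_{p_m},x)$.

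If either result is even, half of it is a $V$-program for $L$, and we return that program. Otherwise the results are $2g+1$ and $2q+1$, where $U_g=L=U'_q\ne N$. Thus $g$ is not bad, and $L=H_g$.

The guesses $g$ that arise in this second way, over all arguments, form an r.e. set $W_j$ with no bad member. Fix $z$ such that no program $(j,g,z)$ is killed. Then $V_{(j,g,z)}=H_g$ for every $g\in W_j$. Returning $(j,g,z)$ in the second case completes a computable instance of $\mathbf s$ in $V$. □

**Claim 27** $\mathcal C\in\mathbf{TxtFin}$.

PROOF. The learner simulates the construction while reading its text. It waits for a pair $(e',n)$ such that round $n$ for $e'$ has begun and all of $E_{e',n}$ has appeared. It then conjectures a $W$-index of $Y_{e',n}$.

On a text for $L_e$, the pair $(e,n_e)$ eventually qualifies. Suppose $(e',n)$ qualifies. All members of $L_e-Z_e$ have the same parity, whereas $E_{e',n}$ contains both parities. As the intervals are disjoint, $e'=e$. Since round $n$ has begun, $n\le n_e$. Since $E_{e,n}\subseteq L_e\cap Z_e=E_{e,n_e}$, also $n\ge n_e$. So the conjecture is correct. □

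**Claim 28** $M_e$ does not $\mathbf{TxtFin}_V$-identify $L_e$.

PROOF. Suppose it does, and consider the final round $n=n_e$. Step 1 ends, since otherwise $L_e=E_{e,n}$ and $M_e$ never makes a conjecture on a text for $L_e$. The data read in step 1 lie in $L_e$, so $V_v=L_e$. In particular, $v$ is never killed. Its rank is therefore at most $e$, and its intended value is $L_e$.

*Case 1: $v=(a,z)$.* Then $W_a=L_e=E_{e,n}$. If the color were new, the wait in step 3 would end, and the round would not be final. So some round $n'<n$ had color $a$. That round verified $E_{e,n'}\subseteq W_a=E_{e,n}$, which is impossible.

*Case 2: $v=(j,g,z)$.* Since $L_e$ is neither $N$ nor $\emptyset$, the set $W_j$ contains no bad guess, $g\in W_j$, and $H_g=L_e$. By $(**)$, the type $(i,b)$ of $g$ satisfies $\max(i,b)\le j\le e$.

We also have $C_g\subseteq E_{e,n}$. Otherwise the round would stop with $L_e=E_{e,n}$, although $C_g\subseteq H_g=L_e$. So the round receives the color $(j,i,b)$.

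If this color were new, the wait in 4(ii) would end. Hence 4(i) applies, and $H_g=L_e$ contains all odd numbers of $[0,e]$.

An earlier round $n'<n$ had the same color and finished its wait in 4(ii). Its guess $g'$ has type $(i,b)$ and belongs to $W_j$. Moreover, $H_{g'}$ includes $E_{e,n'}$ and all even numbers of $[0,e]$. Therefore
$$C_g\subseteq E_{e,n}\subseteq E_{e,n'}\subseteq H_{g'}\qquad\text{and}\qquad[0,b]\subseteq[0,e]\subseteq H_{g'}\cup H_g .$$
So $g'$ is refuted, and $W_j$ contains a bad guess after all. □

Claims 27 and 28 give (c). ∎ (Theorem 22)

Claim 26 did not use that $\mathbf s$ comes from an enumeration operator. It applies to every operation whose value depends only on the argument languages and the data.

## 6 Conclusions, Problems, and Future Directions

For learning in the limit, the explanation sought in [CJS02] exists. By Theorems 8 and 11, a hypothesis space has full power exactly when it implements, in the limit, every piecewise learnable control structure. No other structure can be added to this list, and by Theorem 20 no finite list will do.

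For one-shot learning there is no such explanation. The system $V$ of Theorem 22 has every control structure shared by the optimal systems, and it is not optimal.

Several questions remain. We have not classified the control structures that have computable instances in every **TxtFin**-optimal system. For learning with a fixed positive bound on mind changes, one may ask whether optimality is characterized by instances obeying a corresponding bound. Finally, our results concern extensional control structures, and we do not know whether intensional ones [Ric81,Roy87] can characterize **TxtFin**-optimality.
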